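```latex
\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newenvironment{pf}[1]{\medskip\noindent{\bf Proof#1.}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{How much augmenting of a heteroscedastic regression\\
makes up for not knowing\\ its decreasing variances?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule

\begin{abstract}
Consider a linear regression with $k$ parameters and $n$ independent normal
errors whose variances are unknown and non-increasing, but otherwise
arbitrary. Let the design be periodic with period $p$, or have exchangeable
rows ($p=1$). We construct an unbiased estimator whose covariance matrix is no
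larger than that of Weighted Least Squares with \emph{known} variances based on
the first $n-r$ observations, where $r$ is an absolute constant times
$k+p+n^{1/3}$. For random designs the covariance matrices are averaged over the
design, and the latter one is assumed finite. The order $n^{1/3}$ is necessary
for every periodic design, and the order $k+n^{1/3}$ is necessary in the cyclic
one-way layout. For a straight line with equally spaced, increasing, positive
design points, $r$ of order $n^{1/3}$ suffices for the intercept and for the
slope. The upper bounds follow from one covariance inequality which covers
arbitrary designs.\\
{\em AMS (2010) subject classification.} Primary 62J05; secondary 62C20, 62G05,
15A45.
\end{abstract}
\hrule

\section{Introduction}\label{s1}

The best unbiased estimator of the common mean of independent normal
observations weights each of them by its reciprocal variance. An experimenter
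who knows only that the measurements keep improving cannot compute these
weights. In regression the difficulty is more serious, because the usual
substitute, Ordinary Least Squares (OLS), may get worse when a better
observation is added. Kozek and Jersky (2014) say that an estimator has the
Variance Reduction Property (VRP) if this does not happen. They prove the VRP
for the OLS intercept and slope of a straight line under increasing
non-negative designs and alternating two-point designs, and they give
counterexamples for other designs. See also Meng and Xie (2014).

The reason for using the OLS in that work is that the ratios of the variances,
which Weighted Least Squares (WLS) requires, are not available. We ask how much
this lack of information has to cost. As in Hodges and Lehmann (1970), we
measure the cost by the number of additional observations which make up for it.
For linear unbiased estimators the number is proportional to the sample size
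$n$, already for a common mean (Example \ref{ex2}).

We show that with independent normal errors the cost is much smaller, and we
find its order. If the design has $k$ columns and is exchangeable in batches of
$p$ rows, then $O(k+p+n^{1/3})$ additional observations allow an explicit
estimator to match the WLS with known variances (Theorem \ref{thex}). This
covers periodic designs, independent identically distributed rows, and any list
of design points run in random order. The comparison is an inequality between
covariance matrices, averaged over the design, with no remainder term. It holds
for all non-increasing variances, which may jump and may vary over any number of
orders of magnitude. Updating the estimator at suitable times gives the VRP for
all linear combinations of the parameters at once (Corollary \ref{cvrp}). For an
equally spaced straight line design with positive points, $O(n^{1/3})$
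additional observations suffice for both coefficients (Theorem \ref{thline}). No
estimator improves on the order $n^{1/3}$ for a periodic design, or on the order
$k+n^{1/3}$ for the cyclic one-way layout (Theorem \ref{thlow}).

Estimated weights have a long history, which includes Graybill and Deal (1959)
and Fuller and Rao (1978). Carroll (1982) and Robinson (1987) show that
nonparametrically estimated weights can be asymptotically efficient. The closest
work is that of Arai, Otsu and Xu (2024), who estimate a monotone variance
function by isotonic regression and prove first-order asymptotic equivalence
with the infeasible estimator. The idea of using isotonic weights is thus not
ours. Their result does not need normal errors, but it concerns a fixed model
under regularity conditions and does not determine the size of the loss.
Finite-sample covariance bounds for two-step estimators in parametric covariance
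models are collected in Kariya and Kurata (2004). Bryan, Zhou and Li (2024) find
conditions under which approximate weights improve on the OLS. The principle
that a second-order loss is governed by a nonparametric risk appears in Golubev
and H\"ardle (2000). We know of no earlier finite-sample comparison with the WLS
which is uniform over all monotone variances and identifies the order of the
cost.

Section \ref{s2} defines the estimator and states the results, and Section
\ref{s3} proves them. Section \ref{s4} contains examples, one of which shows that
it is not enough for the errors to be uncorrelated. Three technical lemmas are
deferred to Appendix \ref{app}.

\section{Variance reduction with estimated weights}\label{s2}

Let
\begin{equation}\label{model}
Y_i=x_i^T\beta+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma_i^2),\qquad
\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n>0,
\end{equation}
where $x_i,\beta\in\mathbb R^k$ and the errors are independent. Both $\beta$ and
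the $\sigma_i$ are unknown. Write $w_i=\sigma_i^{-2}$ for the precisions. If
they were known, the WLS estimator from the first $m$ observations would have
the covariance matrix
\[
V_m=\Big(\sum_{i=1}^m w_ix_ix_i^T\Big)^{-1}.
\]
We write $A\preceq B$ if $B-A$ is non-negative definite, and $x\wedge y$ for
$\min(x,y)$. The letters $C,C_0,C_1,\dots$ denote absolute constants.

Choose an integer $b\ge2\max(k,n^{1/3})$ and put $\nu=b-k$ and
$J=\lfloor n/b\rfloor$. Note that $\nu\ge n^{1/3}$ and $J\le\nu^2$. Split the
first $Jb$ observations into $J$ consecutive blocks of length $b$. Block $j$ has
design matrix $X_j$, response vector $\mathbf Y_j$ and error vector
$\mathbf e_j$, and we put $A_j=X_j^TX_j$. The estimator is computed in three
steps.

\begin{enumerate}
\item By any measurable rule, choose from $X_j$ a $\nu\times b$ matrix $Q_j$ with
orthonormal rows and $Q_jX_j=0$. Put $R_j=\|Q_j\mathbf Y_j\|^2/\nu$.
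\item Compute the non-increasing isotonic regression of $R_1,\dots,R_J$,
\begin{equation}\label{iso}
\tilde R_j=\min_{l\le j}\ \max_{l'\ge j}\ \frac{R_l+\dots+R_{l'}}{l'-l+1}.
\end{equation}
For $2\le j\le J-1$ call block $j$ \emph{flagged} if
$R_{j-1}>\nu^{1/8}R_{j+1}$. Put $s_j=\nu\tilde R_{j-1}$ if block $j$ is flagged
and $s_j=\tilde R_{j-1}$ otherwise.
\item Put
\begin{equation}\label{est}
\hat\beta=\Big(\sum_{j=2}^{J-1}\frac{A_j}{s_j}\Big)^{-1}
\sum_{j=2}^{J-1}\frac{X_j^T\mathbf Y_j}{s_j}.
\end{equation}
\end{enumerate}

The first theorem says that, in any design, $\hat\beta$ is at least as good as
the WLS in an experiment with slightly smaller precisions $\omega_i$. These do
not depend on the design, and the precision lost below any level is worth only
$O(b)$ observations of that level.

\begin{theorem}\label{thall}
There is an absolute constant $C_0$ with the following property. For all $n,k,b$
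as above and all non-increasing variances there are numbers
$0\le\omega_i\le w_i$, constant on blocks and zero outside blocks
$2,\dots,J-1$, such that
\begin{equation}\label{cap}
\sum_{i=1}^n\big(w_i\wedge a-\omega_i\wedge a\big)\le C_0\,b\,a
\qquad\text{for every }a>0,
\end{equation}
and such that, for every non-random design for which the inverse below exists,
$\hat\beta$ is unbiased and
\begin{equation}\label{all}
\Cov(\hat\beta)\preceq\Big(\sum_{i=1}^n\omega_ix_ix_i^T\Big)^{-1}.
\end{equation}
\end{theorem}

Take $a=w_n$ in \eqref{cap} and use $x_ix_i^T\preceq(x_i^TV_nx_i)V_n^{-1}$. This
gives the following bound on the relative loss.

\begin{corollary}\label{cfix}
For a non-random design of full rank let $\varrho=w_n\max_ix_i^TV_nx_i$. If
$C_0b\varrho<1$ then $\Cov(\hat\beta)\preceq(1-C_0b\varrho)^{-1}V_n$.
\end{corollary}

We call a design \emph{exchangeable in batches of length $p$} if it consists of
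the first $n$ rows of a finite or infinite exchangeable sequence of $p\times k$
random matrices, independent of the errors. Every non-random design of period
$p$ has this property, and the alternating design of Kozek and Jersky (2014) is
of this kind with $p=2$. Independent identically distributed rows, and a fixed
list of rows in uniformly random order, have it with $p=1$. Expectations and
covariances now include the randomness of the design. We say that $EV_m$ is
finite if $V_m$ exists almost surely and is integrable. Our main result is the
following.

\begin{theorem}\label{thex}
There is an absolute constant $C$ with the following property. Let the design in
model \eqref{model} be exchangeable in batches of length $p$, and let $b$ be the
least multiple of $p$ with $b\ge2\max(k,n^{1/3})$. If
\[
C\,(k+p+n^{1/3})\le r<n
\]
and $EV_{n-r}$ is finite, then $\hat\beta$ is unbiased and, for all
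non-increasing variances,
\begin{equation}\label{main}
EV_n\preceq\Cov(\hat\beta)\preceq EV_{n-r}.
\end{equation}
\end{theorem}

Suppose that the observations continue indefinitely and that $EV_{n_0}$ is
finite. Put $r(n)=\lceil C(k+p+n^{1/3})\rceil$, and for $l\ge1$ let $n_l$ be the
least $n$ with $n-r(n)\ge n_{l-1}$. For $n_l\le n<n_{l+1}$ let $\beta^*_n$ be the
estimator of Theorem \ref{thex} computed from the first $n_l$ observations.

\begin{corollary}\label{cvrp}
For an infinite design which is exchangeable in batches, and for all
non-increasing variances, $\Cov(\beta^*_{n+1})\preceq\Cov(\beta^*_n)$ for all
$n\ge n_1$. Moreover $\Cov(\beta_n^*)\preceq EV_{n-2r(n)}$ whenever
$n-2r(n)\ge n_0$.
\end{corollary}

Indeed, \eqref{main} gives
$\Cov(\beta^*_{n_{l+1}})\preceq EV_{n_l}\preceq\Cov(\beta^*_{n_l})$, and
$n_l\le n<n_{l+1}$ implies $n_l-r(n_l)\ge n-2r(n)$.

An increasing design is not exchangeable. For a straight line with equal
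spacings the conclusion nevertheless holds for each coefficient.

\begin{theorem}\label{thline}
Let $x_i=(1,h_0+i\eta)^T$ with $h_0\ge0$ and $\eta>0$, and let
$b=\lceil2\max(2,n^{1/3})\rceil$. There is an absolute constant $C$ such that,
if $Cn^{1/3}\le r\le n-2$, then for all non-increasing variances $\hat\beta$ is
unbiased and
\[
\Var(\hat\beta_l)\le V_{n-r}(l,l),\qquad l=1,2.
\]
\end{theorem}

The lower bounds apply to all estimators, whether biased or not.

\begin{theorem}\label{thlow}
\begin{enumerate}
\item Let the design be exchangeable in batches of length $p$, and let
$B_1,B_2,\dots$ be the matrices $\sum x_ix_i^T$ of the successive batches.
Suppose that $\Gamma=EB_1$ is finite and non-singular and that, for some integer
$m_0\ge0$,
\begin{equation}\label{reg}
E(B_1+\dots+B_m)^{-1}\preceq\Gamma^{-1}/(m-m_0)\qquad\text{for all }m>m_0.
\end{equation}
Let $c\ne0$ and $r\ge0$. Suppose that an estimator of $c^T\beta$ based on $n$
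observations has mean squared error at most $c^T(EV_{n-r})c$ for all $\beta$ and
all non-increasing variances in $[\frac12,1]$. Then
\[
r\ge n^{1/3}/240-p\,(m_0+4).
\]
\item Let $x_1,x_2,\dots$ run cyclically through the $k$ coordinate vectors, and
let $n\ge3k$ and $r\ge0$. Suppose that an estimator of $\beta$ based on $n$
observations has mean squared error matrix $\preceq V_{n-r}$ for all $\beta$ and
all non-increasing variances. Then $r\ge(k+n^{1/3})/1201$.
\end{enumerate}
\end{theorem}

Condition \eqref{reg} holds with $m_0=0$ for every periodic design of full rank.
It holds with $p=1$ and $m_0=k+1$ for independent rows from a non-singular
centred normal distribution. For each of these designs the least possible $r$ is
therefore of exact order $n^{1/3}$ as $n\to\infty$. In the cyclic one-way layout
it is of exact order $k+n^{1/3}$, uniformly in $k$, as soon as $n/k$ exceeds an
absolute constant.

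\begin{remark}\rm
The constants produced by our proofs are large, and we have not tried to reduce
them. We do not know whether the term $k$ is needed for independent identically
distributed rows. Nor do we treat independent errors which are not normal.
\end{remark}

\section{Covariance bounds and the cost of unknown variances}\label{s3}

If $\nu$ is less than an absolute constant $\nu_0$, then $n\le(\nu_0^2+1)b$ and
Theorem \ref{thall} holds with all $\omega_i=0$. In Subsections
\ref{s31}--\ref{s33} we therefore assume that $\nu\ge\nu_0$, where $\nu_0$ is
large enough for the numerical inequalities used there. The design is non-random
in these subsections.

\subsection{Conditioning on the residuals}\label{s31}

Let $t_j$ be the variance of the first observation in block $j$, and put
$t_{J+1}=\sigma_{Jb}^2$ and $\kappa_j=t_j/t_{j+1}$. The variances in block $j$
lie in $[t_{j+1},t_j]$, and so do the eigenvalues $\lambda_{jl}$ of the
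covariance matrix of $Q_j\mathbf Y_j=Q_j\mathbf e_j$. Thus
$R_j=\nu^{-1}\sum_{l=1}^\nu\lambda_{jl}\zeta_{jl}^2$ with independent standard
normal $\zeta_{jl}$. The variables $\xi_j=\nu^{-1}\sum_l\zeta_{jl}^2$ are
independent with the distribution $\chi^2_\nu/\nu$, and
\begin{equation}\label{Rxi}
t_{j+1}\xi_j\le R_j\le t_j\xi_j .
\end{equation}
Taking $l'=j-1$, and then $l=j-1$, in the formula \eqref{iso} for
$\tilde R_{j-1}$, we get
\begin{equation}\label{rough}
t_j\min_i\xi_i\le\tilde R_{j-1}\le t_{j-1}\max_i\xi_i .
\end{equation}

If the variances within a block are unequal, $R_j$ is not independent of
$X_j^T\mathbf e_j$. To measure the dependence put
\begin{equation}\label{defT}
G_j=\frac{|\xi_j-1|}{\xi_j}\max_l\zeta_{jl}^2,\qquad \gamma_j=E(G_j\mid R_j),
\qquad T_j=t_j\big[1+\gamma_j\min(\kappa_j-1,\nu)\big].
\end{equation}
Lemma \ref{lcond} in the Appendix shows that for every $u$ in the column space
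of $X_j$
\begin{equation}\label{cond}
E(u^T\mathbf e_j\mid R_j)=0,\qquad
E\big((u^T\mathbf e_j)^2\mid R_j\big)\le T_j\|u\|^2 .
\end{equation}

Let $\cE$ be the event that $|\xi_j-1|\le0.1$ and $\gamma_j\le\nu^{-1/4}$ for all
$j\le J$. Call an index $j\in[2,J-1]$ \emph{steep} if
$t_{j-1}>\nu^{1/9}t_{j+2}$. This notion is not random.

\begin{lemma}\label{lgood}
We have $P(\cE^c)\le2\nu^{-12}$. On $\cE$ only steep blocks are flagged, and
$T_j\le\frac32s_j$ for $2\le j\le J-1$.
\end{lemma}

\begin{pf}{}
By the inequalities of Jensen and H\"older,
\begin{equation}\label{gam}
\|\gamma_j\|_{60}\le\|\xi_j-1\|_{180}\,\|1/\xi_j\|_{180}\,
\big\|\max_l\zeta_{jl}^2\big\|_{180}\le C\nu^{-1/2}\log\nu .
\end{equation}
Hence $P(\gamma_j>\nu^{-1/4})\le\nu^{-14}$. Also $P(|\xi_j-1|>0.1)$ is
exponentially small in $\nu$. Since $J\le\nu^2$, the first claim follows.

On $\cE$, \eqref{Rxi} gives
\[
\frac9{11}\,\kappa_j\le\frac{R_{j-1}}{R_{j+1}}\le\frac{11}9\,\frac{t_{j-1}}{t_{j+2}},
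\]
and \eqref{rough} gives $\tilde R_{j-1}\ge0.9\,t_j$. If block $j$ is flagged,
then $t_{j-1}/t_{j+2}>\frac9{11}\nu^{1/8}\ge\nu^{1/9}$. In this case
$T_j\le(1+\nu^{3/4})t_j\le\nu t_j$ and $s_j\ge0.9\,\nu t_j$. If it is not
flagged, then $\kappa_j\le\frac{11}9\nu^{1/8}$. In this case
$T_j\le(1+\frac{11}9\nu^{-1/8})t_j\le1.35\,t_j$ and $s_j\ge0.9\,t_j$.
\end{pf}

Put $H=\max_{2\le j\le J-1}T_j/s_j$, and for $2\le j\le J-1$ define
\begin{equation}\label{defS}
S_j=\frac{s_j^2}{2s_j-T_j}=T_j+\frac{(s_j-T_j)^2}{2s_j-T_j}\quad\text{on }\cE,
\qquad S_j=Hs_j\quad\text{on }\cE^c .
\end{equation}
We shall see in Lemma \ref{lS} that $ES_j$ is finite. The point of the next
proposition is that on $\cE$ the error $s_j-T_j$ enters $S_j$ only through its
square, with no factor depending on the design.

\begin{proposition}\label{pcov}
If $\sum_{j=2}^{J-1}A_j$ is non-singular, then $\hat\beta$ is unbiased and
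\[
\Cov(\hat\beta)\preceq\Big(\sum_{j=2}^{J-1}\frac{A_j}{ES_j}\Big)^{-1}.
\]
\end{proposition}

\begin{pf}{}
All sums are over $2\le j\le J-1$. Put $M=\sum A_j/s_j$ and
$M'=\sum T_jA_j/s_j^2$. For $c\in\mathbb R^k$ we have
$c^T(\hat\beta-\beta)=\sum u_j^T\mathbf e_j$ with $u_j=X_jM^{-1}c/s_j$. Given
$\mathbf R=(R_1,\dots,R_J)$, the $u_j$ are fixed and the $\mathbf e_j$ are
independent. By \eqref{cond}, the conditional mean of $c^T(\hat\beta-\beta)$ is
zero and its conditional variance is at most $c^TM^{-1}M'M^{-1}c$. The use of
symmetry to obtain unbiasedness goes back to Kakwani (1967).

Expanding $(M-M')M'^{-1}(M-M')\succeq0$ gives $MM'^{-1}M\succeq2M-M'$. On $\cE$
the right-hand side equals $\sum A_j/S_j$, which is positive definite. On
$\cE^c$ we use $M'\preceq HM$. In both cases
$M^{-1}M'M^{-1}\preceq(\sum A_j/S_j)^{-1}$. Finally, by the Gauss--Markov
theorem,
\[
c^T\Big(\sum A_j/S_j\Big)^{-1}c
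=\min\Big\{\sum S_j\|y_j\|^2:\ \sum X_j^Ty_j=c\Big\}.
\]
This is a concave function of $(S_j)$, and Jensen's inequality completes the
proof.
\end{pf}

\subsection{The precision retained in one block}\label{s32}

Put $v_j=1/t_j$ for $1\le j\le J$. We also put $v_j=0$ for $j<1$ and
$v_j=\infty$ for $j>J$, and define
\[
\Delta_j(m)=1-v_{j-m}/v_{j+m}\in[0,1].
\]
This quantity is non-decreasing in $m$, and it equals $1$ unless
$m<j\le J-m$.

\begin{lemma}\label{lS}
Let $2\le j\le J-1$. Then $ES_j\le3\nu t_{j-1}$, and $ES_j\le3t_{j-1}$ if $j$ is
not steep. If $2\le m\le\nu$ and $\Delta_j(m)\le\frac12$, then
\begin{equation}\label{fine}
ES_j\le t_j\Big(1+C_1\Big[\Delta_j(2)+\Delta_j(m)^2+\frac1{m\nu}\Big]\Big).
\end{equation}
\end{lemma}

\begin{pf}{}
By \eqref{rough} and \eqref{defT}, $Hs_j\le t_{j-1}F$, where
\[
F=\nu\,\big(1+\nu\max_i\gamma_i\big)\,\max_i\xi_i\ \max_i\xi_i^{-1}.
\]
Each of the three maxima has $L^6$ norm at most $CJ^{1/6}$, by \eqref{gam} and
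the moments of $\chi^2_\nu$. So $\|F\|_2\le C\nu^3$. By the Cauchy--Schwarz
inequality and Lemma \ref{lgood},
\begin{equation}\label{bad}
E(S_j\mathbf 1_{\cE^c})\le\nu^{-2}t_{j-1}.
\end{equation}
On $\cE$ we have $S_j\le2s_j$ and $\tilde R_{j-1}\le1.1\,t_{j-1}$, and only steep
blocks are flagged. The first two bounds follow.

Now let $\Delta=\Delta_j(m)\le\frac12$. Then $m<j\le J-m$ and
$t_{j-m}\le2t_{j+m}$. So $j$ is not steep, and $s_j=\tilde R_{j-1}$ on $\cE$. We
use the standard martingale argument for isotonic regression; cf.\ Zhang (2002).
Let $\bar\xi_{l,l'}$ be the average of $\xi_l,\dots,\xi_{l'}$, and put
\[
U=\max_{l'\ge j-1}|\bar\xi_{j-m,\,l'}-1|,\qquad
U'=\max_{l\le j-1}|\bar\xi_{l,\,j+m-1}-1| .
\]
Each of these is the maximum modulus of a reverse martingale formed by averages
of at least $m$ terms. By Doob's inequality, $EU^2$ and $EU'^2$ are at most
$8/(m\nu)$. Taking $l=j-m$, and then $l'=j+m-1$, in the formula for
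$\tilde R_{j-1}$ and using \eqref{Rxi}, we get
\[
t_{j+m}(1-U')\le\tilde R_{j-1}\le t_{j-m}(1+U).
\]
Since $t_{j+m}/t_j\ge1-\Delta$ and $t_{j-m}/t_j\le1+2\Delta\le2$, it follows that
on $\cE$
\[
|s_j/t_j-1|\le2\Delta+2U+U'.
\]
On $\cE$ we also have $0\le T_j/t_j-1\le\kappa_j-1\le2\Delta_j(2)\le2\Delta$ and
$2s_j-T_j\ge s_j/2\ge0.45\,t_j$. Insert these bounds in the second expression
for $S_j$ in \eqref{defS} and take expectations. Adding \eqref{bad}, which is at
most $2t_j/(m\nu)$, gives \eqref{fine}.
\end{pf}

\subsection{Summing the losses}\label{s33}

\begin{pf}{ of Theorem \ref{thall}}
Put $\psi_1=\psi_J=0$, and for $2\le j\le J-1$ put
\[
1/\psi_j=\max\big(t_j,\ \sup ES_j\big),
\]
where the supremum is over all designs. Let $\omega_i=\psi_j$ in block $j$, and
$\omega_i=0$ for $i>Jb$. Then $\omega_i\le w_i$, and Proposition \ref{pcov} gives
unbiasedness and \eqref{all}. It remains to prove \eqref{cap}.

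\emph{Step 1: choice of the scale $m$.} The bounds of Lemma \ref{lS} do not
depend on the design and are at least $t_j$, so they hold for $1/\psi_j$. Hence,
for all $1\le j\le J$ and $2\le m\le\nu$,
\begin{equation}\label{loc}
1-\psi_j/v_j\le C_2\Big[\Delta_j(2)+\Delta_j(m)^2+\frac1{m\nu}\Big].
\end{equation}
Here we take $C_2\ge4$, so that the case $\Delta_j(m)>\frac12$ is trivial. Let
$\mathcal D$ be the set of powers of two in $[2,\nu]$. We claim that
\begin{equation}\label{dyad}
1-\psi_j/v_j\le4C_2\Big[\frac1{\nu^2}+\Delta_j(2)
+\sum_{m\in\mathcal D}\frac{\Delta_j(m)}{\sqrt{m\nu}}\Big].
\end{equation}
If $\Delta_j(m)^2>1/(m\nu)$ for all $m\in\mathcal D$, this follows from
\eqref{loc} with $m=2$. Otherwise let $m$ be the largest element of $\mathcal D$
with $\Delta_j(m)^2\le1/(m\nu)$. The bracket in \eqref{loc} is then at most
$\Delta_j(2)+2/(m\nu)$. If $2m>\nu$, then $2/(m\nu)\le4/\nu^2$. If $2m\le\nu$,
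the maximality of $m$ gives $2/(m\nu)\le4\Delta_j(2m)/\sqrt{2m\nu}$. This proves
\eqref{dyad}.

\emph{Step 2: blocks below a given level.} If $1\le j\le J$ and $v_j\le a$, then
\begin{align*}
v_j\Delta_j(m)&\le(v_j-v_{j-m})+v_j(1-v_j/v_{j+m})\\
&\le(v_j-v_{j-m})+\big(v_{j+m}\wedge2a-v_j\wedge2a\big).
\end{align*}
These $j$ form an initial segment, and both differences telescope. Thus
$\sum_{j:\,v_j\le a}v_j\Delta_j(m)\le3ma$. By \eqref{dyad} and $J\le\nu^2$,
\begin{equation}\label{below}
\sum_{j:\,v_j\le a}(v_j-\psi_j)\le
4C_2\,a\Big[1+6+3\sum_{m\in\mathcal D}\sqrt{m/\nu}\Big]\le C_3a .
\end{equation}

\emph{Step 3: the remaining blocks.} Consider
$\sum_{j=1}^J(v_j\wedge a-\psi_j\wedge a)$. By \eqref{below}, the terms with
$v_j\le3a$ add up to at most $3C_3a$. Every other term is at most $a$. Leave
aside $j=J$ and the first $j$ with $v_j>3a$. For the rest $v_{j-1}>3a$, so by
Lemma \ref{lS} the term vanishes unless $j$ is steep and $v_{j-1}<3\nu a$. If $j$
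is steep and $j'\ge j+3$, then $v_{j'-1}>\nu^{1/9}v_{j-1}$. Hence at most $27$
steep indices satisfy $3a<v_{j-1}<3\nu a$. Therefore
\[
\sum_{j=1}^J(v_j\wedge a-\psi_j\wedge a)\le(3C_3+29)\,a .
\]
Finally, $w_i\le v_{j+1}$ in block $j\le J-1$, and fewer than $2b$ observations
follow block $J-1$. So $\sum_iw_i\wedge a\le b\sum_{j=1}^Jv_j\wedge a+2ba$, and
\eqref{cap} follows.
\end{pf}

\subsection{Proofs of Theorems \ref{thex} and \ref{thline}}

\begin{pf}{ of Theorem \ref{thex}}
Let $v_j$ be the first precision in block $j$, let $\psi_j$ be the value of
$\omega_i$ in that block, and let $q=\lceil C_0\rceil$. By \eqref{cap},
\[
\sum_{j=1}^J(v_j\wedge a-\psi_j\wedge a)\le qa\qquad\text{for all }a>0.
\]
Choose $C$ so that $r\ge(q+2)b$. Then $(J-q-1)b\ge n-r\ge1$. We have
\begin{equation}\label{maj}
\sum_{j=1}^{J-q}v_j\wedge a\le\sum_{j=1}^J\psi_j\wedge a\qquad\text{for all }a>0.
\end{equation}
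Indeed, for $a\le v_{J-q}$ the left-hand side equals
$\sum_{j=1}^Jv_j\wedge a-qa$. For larger $a$ it is constant, while the right-hand
side is non-decreasing.

Since $p$ divides $b$, the matrices $A_1,\dots,A_J$ are exchangeable. Fix
$c\ne0$ and let $\Phi(y)=E\,c^T(\sum_jy_jA_j)^{-1}c$, as in Lemma \ref{lmaj}. By
that lemma and \eqref{maj},
\[
\Phi(\psi)\le\Phi(v_2,\dots,v_{J-q},0,\dots,0)
\le c^T\big(EV_{(J-q-1)b}\big)c\le c^T(EV_{n-r})c .
\]
The middle inequality holds because $w_i\le v_{j+1}$ in block $j$. As
$\Phi(\psi)$ is finite for every $c$, the matrix $\sum\psi_jA_j$ is almost surely
non-singular. Apply Theorem \ref{thall} conditionally on the design, recalling
that $\psi$ does not depend on it. This shows that $\hat\beta$ is conditionally
unbiased and that $\Var(c^T\hat\beta)\le\Phi(\psi)$. The left inequality in
\eqref{main} is the Cram\'er--Rao bound, applied conditionally on the design.
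\end{pf}

\begin{pf}{ of Theorem \ref{thline}}
Put $\rho=C_0b$ and $u=\lceil12(\rho+2)\rceil$. It is enough to treat $r=2u$.
Regard a regression line as an affine function $g$ of the index $i$. The
intercept is then $g(z)$, where $z=-h_0/\eta\le0$. Put
\[
\phi(x)=x+u\,\frac{x-z}{n-z}\quad\text{for the intercept},\qquad
\phi(x)=x+u\quad\text{for the slope}.
\]
Then $\tilde g=g\circ\phi$ has the same intercept, respectively slope, as $g$. We
shall prove that for every $g$
\begin{equation}\label{line}
\sum_{i=1}^n\omega_ig(i)^2\ge\sum_{i=1}^{n-2u}w_i\tilde g(i)^2 .
\end{equation}
This shows that $\sum\omega_ix_ix_i^T$ is non-singular. It then implies the
theorem, by \eqref{all} and the identity
$1/(c^TM^{-1}c)=\min\{y^TMy:c^Ty=1\}$.

Fix an integer $s\in[1,n-2u]$. Put $\ell=n-s$ and
$K_s=\max(g(s)^2,g(n)^2)$, and let $\lambda\ge1$ be the slope of $\phi$. The
function $\phi$ maps $[s,n-2u]$ into $[s,n-u]$. Consider
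\[
D=\int_s^ng^2-\int_s^{n-2u}\tilde g^2
=\int_s^ng^2-\frac1\lambda\int_{\phi(s)}^{\phi(n-2u)}g^2 .
\]
Suppose first that $\phi(s)-s\ge u/2$. Then $D$ is at least the integral of $g^2$
over the two end pieces of $[s,n]$ of length $u/2$. Since $u/2\le\ell/4$, we have
$g^2\ge K_s/4$ on one of them, and so $D\ge uK_s/8$. Otherwise we are in the case
of the intercept and $\ell>(n-z)/2$. Then
\[
D\ge\Big(1-\frac1\lambda\Big)\int_s^ng^2
\ge\frac u{3\ell}\cdot\frac{\ell K_s}4=\frac{uK_s}{12}.
\]
For a convex function with values in $[0,K_s]$ on an interval with integer
end points, the sum over the integers lies between the integral and the integral
plus $2K_s$. Hence in both cases
\begin{equation}\label{layer}
\sum_{i=s}^ng(i)^2-\sum_{i=s}^{n-2u}\tilde g(i)^2\ge(u/12-2)K_s\ge\rho K_s .
\end{equation}

Let $a=w_{n-2u}$. For $0<t\le a$ put $s(t)=\min\{i:w_i\ge t\}$ and
$N(t)=\#\{i:\omega_i<t\le w_i\}$. By \eqref{cap}, $\int_0^yN(t)\,dt\le\rho y$ for
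all $y\le a$. Since $K_{s(t)}$ is non-negative and non-increasing in $t$,
summation by parts gives $\int_0^aN(t)K_{s(t)}dt\le\rho\int_0^aK_{s(t)}dt$.
Therefore, by \eqref{layer},
\begin{align*}
\sum_{i=1}^n\omega_ig(i)^2
&\ge\int_0^a\sum_{i:\,\omega_i\ge t}g(i)^2\,dt
\ge\int_0^a\Big(\sum_{i=s(t)}^ng(i)^2-N(t)K_{s(t)}\Big)dt\\
&\ge\int_0^a\sum_{i=s(t)}^{n-2u}\tilde g(i)^2\,dt
=\sum_{i=1}^{n-2u}w_i\tilde g(i)^2 ,
\end{align*}
which is \eqref{line}.
\end{pf}

\subsection{Proof of Theorem \ref{thlow}}

\begin{pf}{ of part 1}
Suppose, to the contrary, that $r+p(m_0+4)<n^{1/3}/240$. Normalize $c$ so that
$c^T\Gamma^{-1}c=1$, and consider only $\beta=\theta\Gamma^{-1}c$, so that
$c^T\beta=\theta$. Put
\[
N=\lceil n/p\rceil,\qquad m=\lfloor(n-r)/p\rfloor,\qquad L=\lceil n^{1/3}\rceil .
\]
Then $N\ge L$ and $N-m\le r/p+2$. We may give the estimator all $N$ batches in
full.

We use a random staircase, of the kind familiar from monotone density estimation
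(Birg\'e, 1987). Split the batches into $L$ consecutive cells of at most $2N/L$
batches each. A cell then has at most $4n/L\le4L^2$ observations. Give the
observations in cell $l$ the precision
\[
1+(l-1+\chi_l)/L,
\]
where the $\chi_l$ are independent and equal to $0$ or $1$ with probability
$\frac12$. The precisions are non-decreasing and lie in $[1,2]$. Let
$\mathcal W_j$ be the sum of the precisions of the first $j$ batches, with each
batch counted once.

After averaging over the $\chi_l$ we have, given the design, a location model in
$\theta$ with independent cells and mean $\theta\mu$, where
$\mu_i=x_i^T\Gamma^{-1}c$. The sum of the $\mu_i^2$ over a batch has expectation
$1$. By Lemma \ref{lfish}, the Fisher information, averaged over the design, is
at most $E\mathcal W_N-N/(30L^2)$. We apply the van Trees inequality (Gill and
Levit, 1995), which bounds the Bayes risk from below by the reciprocal of the sum
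of the Fisher informations of the model and of the prior. Dilating a smooth
compactly supported prior for $\theta$, we get
\begin{equation}\label{vt}
\frac1{E\mathcal W_N-N/(30L^2)}\le E\,c^TV_{n-r}c ,
\end{equation}
where the last expectation is over both the design and the $\chi_l$.

For $y\in[1,2]$ we have $y\wedge a\ge\frac y2(2\wedge a)$. So, for fixed
$\chi_l$, Lemma \ref{lmaj} compares the first $m$ batches with
$\lfloor\mathcal W_m/2\rfloor$ batches of precision $2$. Together with
\eqref{reg} this gives
\[
E\,c^TV_{n-r}c\le E(1/Z),\qquad Z=\mathcal W_m-2m_0-2 .
\]
Here $Z\ge N-r/p-2m_0-4\ge N/2$ and $\Var Z\le N^2/L^3\le N$. With
$\bar Z=EZ$,
\[
E\frac1Z=\frac1{\bar Z}+\frac1{\bar Z^2}\,E\frac{(Z-\bar Z)^2}Z
\le\frac{\bar Z+2}{\bar Z^2}\le\frac1{\bar Z-2}.
\]
Combining this with \eqref{vt} and using $L\le2n^{1/3}$, we obtain
\[
\frac{n^{1/3}}{120\,p}\le\frac N{30L^2}
\le E(\mathcal W_N-\mathcal W_m)+2m_0+4\le\frac{2r}p+2m_0+8 .
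\]
This contradicts our supposition.
\end{pf}

\begin{pf}{ of part 2}
We first show that $r\ge k$. Suppose not, and let $\hat\theta$ be the estimator
of the coordinate $\theta=x_{n-r}^T\beta$. Take $\sigma_i=1$ for $i<n-r$ and
$\sigma_i=\tau\le1$ for $i\ge n-r$. The WLS variance for $\theta$ at time $n-r$
is at most $\tau^2$. Hence $E(\hat\theta-Y_{n-r})^2\le4\tau^2$ for all $\beta$.

Average this inequality over $\beta\sim N(0,I)$. The last $r+1\le k$ rows of the
design are linearly independent. So, as $\tau\to0$, the marginal density of the
observations converges pointwise to a strictly positive normal density. By
Fatou's lemma, $\hat\theta=Y_{n-r}$ almost everywhere. For $\tau=1$ this
estimator has mean squared error $1$. But $n-r>2k$, so the WLS variance at time
$n-r$ is at most $\frac12$. This is a contradiction.

Part 1 with $p=k$ and $m_0=0$ now gives $n^{1/3}\le240(r+4k)\le1200\,r$. Adding
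$k\le r$ completes the proof.
\end{pf}

\section{Examples and counterexamples}\label{s4}

\begin{example}\label{ex1}\rm
\emph{Polynomial trends.} Consider a polynomial of fixed degree $k-1$ observed at
$n$ equally spaced points in increasing order. Suppose that
$w_n\le Kw_{\lceil n/2\rceil}$ for a fixed $K$. This allows
$\sigma_i^2=i^{-\alpha}$ for any fixed $\alpha\ge0$, and it places no
restriction beyond monotonicity on the first half of the variances. The maximum
of the square of a polynomial of degree at most $k-1$ over all the points is
bounded by a constant, depending on $k$, times its average over the second half.
Hence $\varrho=O(1/n)$. With $b=\lceil2\max(k,n^{1/3})\rceil$, Corollary
\ref{cfix} gives
\[
\Cov(\hat\beta)\preceq\big(1+O(n^{-2/3})\big)V_n ,
\]
where the implied constant depends only on $k$ and $K$.
\end{example}

\begin{example}\label{ex2}\rm
\emph{Uncorrelated errors are not enough, and neither are linear estimators.}
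Consider a common mean and an even $n$. Let $\Sigma_0=I$, and let $\Sigma_1$ be
diagonal with $n/2$ twos followed by $n/2$ ones. The WLS variances are
$V^{(0)}=1/n$ and $V^{(1)}=4/(3n)$, and the WLS coefficient vectors satisfy
$\|u_0-u_1\|^2=1/(9n)$.

For $s=0,1$ let $G$ be an equal mixture of $N(0,I)$ and $N(0,2\Sigma_s-I)$. Let
$Z\sim N(0,V^{(s)})$ be independent of $G$, and put
$\epsilon=G+(Z-u_s^TG)\mathbf 1$. Since $u_s^TG$ has variance $V^{(s)}$ and is
uncorrelated with $G-(u_s^TG)\mathbf 1$, the vector $\epsilon$ has covariance
matrix $\Sigma_s$. Any translation equivariant estimator $T$ has error
$Z+T(G)-u_s^TG$. So its mean squared error is at least
\[
V^{(s)}+\tfrac12E\big(T(G_0)-u_s^TG_0\big)^2,\qquad G_0\sim N(0,I).
\]
By the triangle inequality this is at least $V^{(s)}+1/(72n)$ for one value of
$s$, and hence at least $\frac{97}{96}V^{(s)}$. For $r\le n/2$, dropping the last
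$r$ observations multiplies $V^{(s)}$ by at most $(1-4r/(3n))^{-1}$. Thus $T$ can
match $V_{n-r}$ in both cases only if $r\ge n/130$. A linear unbiased estimator
is equivariant and its variance depends only on $\Sigma_s$. For such estimators,
the OLS included, the same bound therefore holds with normal errors.
\end{example}

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{lcond}
Relations \eqref{cond} hold for every $u$ with $Q_ju=0$, and in particular for
$u$ in the column space of $X_j$.
\end{lemma}

\begin{pf}{}
We drop the index $j$ from $Q,\mathbf e,R,\zeta,\lambda,\xi,\kappa$ and $\gamma$.
The mean is zero because $R$ is an even function of $\mathbf e$.

Write $u^T\mathbf e=\alpha^T\zeta+e'$ with $e'$ independent of $\zeta$. Then
$e'=(u-Q^Ty)^T\mathbf e$ for some $y$. Since $Qu=0$, we have
$\Var e'\ge t_{j+1}\|u\|^2$, and so $\|\alpha\|^2\le(t_j-t_{j+1})\|u\|^2$.
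Changing the sign of $e'$ or of any $\zeta_l$ does not affect $R$. Hence
\begin{equation}\label{a1}
E\big((u^T\mathbf e)^2\mid R\big)
=\Var(u^T\mathbf e)+\sum_l\alpha_l^2\,E(\zeta_l^2-1\mid R).
\end{equation}

Let $\pi_l=\lambda_l\zeta_l^2/(\nu R)$, and let $f$ be a smooth function with
compact support in $(0,\infty)$. Gaussian integration by parts in $\zeta_l$ gives
\[
E\big[(\zeta_l^2-1)f(R)\big]=E\big[\zeta_l\,\partial_lf(R)\big]
=2E\big[\pi_lRf'(R)\big].
\]
Now integrate by parts in all the coordinates. As $\pi_l$ is homogeneous of
degree zero and $R$ of degree two,
\[
E\big[(\|\zeta\|^2-\nu)\pi_lf(R)\big]=E\big[\zeta^T\nabla(\pi_lf(R))\big]
=2E\big[\pi_lRf'(R)\big].
\]
Comparing the two identities, we get
\[
E(\zeta_l^2-1\mid R)=E\big(\nu\pi_l(\xi-1)\mid R\big).
\]
By \eqref{Rxi}, $\nu\pi_l\le\kappa\zeta_l^2/\xi$. Also
$\nu\pi_l\le\nu\le\nu\max_i\zeta_i^2/\xi$. Hence
$E(\zeta_l^2-1\mid R)\le\gamma\min(\kappa,\nu)$. Insert this in \eqref{a1}, and
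use $\Var(u^T\mathbf e)\le t_j\|u\|^2$ and
$(t_j-t_{j+1})\min(\kappa,\nu)\le t_j\min(\kappa-1,\nu)$.
\end{pf}

The next lemma is a standard consequence of weak majorization; see Marshall,
Olkin and Arkin's treatment of Schur-convex functions, listed below as Marshall,
Olkin and Arnold (2011). We include a proof, which rests on the summation by
parts used in Lemma 1 of Kozek and Jersky (2014).

\begin{lemma}\label{lmaj}
Let $A_1,\dots,A_J$ be exchangeable non-negative definite random matrices. For
$y\in[0,\infty)^J$ put
\[
\Phi(y)=E\sup_{g\in\mathbb R^k}\Big\{2c^Tg-\sum_jy_j\,g^TA_jg\Big\}\in[0,\infty].
\]
This equals $E\,c^T(\sum y_jA_j)^{-1}c$ when the inverse exists almost surely. If
$\sum_jy_j\wedge a\ge\sum_jy'_j\wedge a$ for all $a>0$, then
$\Phi(y)\le\Phi(y')$.
\end{lemma}

\begin{pf}{}
The function $\Phi$ is convex, symmetric and non-increasing in each variable. So
it suffices to show that $y$ belongs to the closed convex set
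\[
\mathcal K=\operatorname{conv}\{\text{permutations of }y'\}+[0,\infty)^J .
\]
The sum of the $m$ smallest coordinates of $y$ equals
$\max_{a\ge0}\{\sum_jy_j\wedge a-(J-m)a\}$. It is therefore at least the
corresponding sum for $y'$. If $y\notin\mathcal K$, there is a vector $D\ge0$
with $D^Ty<D^Ty''$ for every permutation $y''$ of $y'$. Number the coordinates so
that $D$ is non-increasing, and take $y''$ non-decreasing. All partial sums of
$y-y''$ are then non-negative. Summation by parts gives $D^T(y-y'')\ge0$, a
contradiction.
\end{pf}

\begin{lemma}\label{lfish}
Let $W$ take two values in $[1,2]$ which differ by $1/L$, each with probability
$\frac12$. Given $W$, let $e\sim N(0,I_d/W)$, where $d\le4L^2$ and $L\ge1$. For
$\mu\in\mathbb R^d$, the Fisher information about $\theta$ in $\theta\mu+e$ is at
most $\big(EW-1/(30L^2)\big)\|\mu\|^2$.
\end{lemma}

\begin{pf}{}
Let $f_0,f_1$ be the two conditional densities of $e$, and put $g=(\mu^Te)^2$.
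The score is $E(W\mid e)\,\mu^Te$. So the information equals
\[
E(W^2g)-E\big[\Var(W\mid e)\,g\big]
=\|\mu\|^2EW-\frac1{2L^2}\int\frac{f_0f_1}{f_0+f_1}\,g .
\]
The function $\sqrt{f_0f_1}$ is a multiple of a centred spherical normal density
with precision at most $2$. The factor is at least
$(1-1/(4L^2))^{d/4}\ge\frac34$. Hence $\int\sqrt{f_0f_1}\,g\ge\frac38\|\mu\|^2$,
while $\int(f_0+f_1)g\le2\|\mu\|^2$. By the Cauchy--Schwarz inequality the last
integral in the display is at least $\frac9{128}\|\mu\|^2$, and
$\frac9{256}>\frac1{30}$.
\end{pf}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Arai, Y., Otsu, T. and Xu, M. (2024). GLS under monotone
heteroskedasticity. \emph{Journal of Econometrics} {\bf 246}; arXiv:2210.13843.
\item Birg\'e, L. (1987). Estimating a density under order restrictions:
nonasymptotic minimax risk. \emph{Annals of Statistics} {\bf 15}, 995--1012.
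\item Bryan, J., Zhou, H. and Li, D. (2024). Subscedastic weighted least squares
estimates. arXiv:2404.00753.
\item Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models.
\emph{Annals of Statistics} {\bf 10}, 1224--1233.
\item Fuller, W. A. and Rao, J. N. K. (1978). Estimation for a linear regression
model with unknown diagonal covariance matrix. \emph{Annals of Statistics}
{\bf 6}, 1149--1158.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} {\bf 1}, 59--79.
\item Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in
partial linear models. \emph{Mathematical Methods of Statistics} {\bf 9},
160--175.
\item Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators.
\emph{Biometrics} {\bf 15}, 543--550.
\item Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Annals of
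Mathematical Statistics} {\bf 41}, 783--801.
\item Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated
regression equations estimators. \emph{Journal of the American Statistical
Association} {\bf 62}, 141--142.
\item Kariya, T. and Kurata, H. (2004). \emph{Generalized Least Squares}. Wiley.
\item Kozek, A. S. and Jersky, B. (2014). Does sequential augmenting of simple
linear heteroscedastic regression reduce variances of ordinary least-squares
estimators? \emph{Statistics} {\bf 48}, 1106--1121; arXiv:1304.2847.
\item Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd ed. Springer.
\item Meng, X.-L. and Xie, X. (2014). I got more data, my model is more refined,
but my estimator is getting worse! Am I just dumb? \emph{Econometric Reviews}
{\bf 33}, 218--250.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence
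of heteroskedasticity of unknown form. \emph{Econometrica} {\bf 55}, 875--891.
\item Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Annals of
Statistics} {\bf 30}, 528--555.
\end{list}

\end{document}
```

Erratum: in the sentence before Lemma 4 in the Appendix, "Marshall, Olkin and Arkin's treatment of Schur-convex functions, listed below as Marshall, Olkin and Arnold (2011)" should read "Marshall, Olkin and Arnold (2011)".
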